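# On the Linear Convergence of Policy Gradient Methods without an Exploratory Initial Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for policy gradient methods usually assume that episodes start from a distribution that already covers the important states. We show that such a distribution can be learned, with general function approximation, by a polynomial-time reduction to supervised learning. We assume that the critic class approximately represents the action values of every policy, and that a well-spread distribution exists (coverability). The learner needs no features, model class, Bellman completeness or simulator, and its only optimization primitive is regression on pairs of states. After this exploration phase, sampled versions of Frank-Wolfe and natural policy gradient converge to accuracy $\epsilon$ at the geometric rates known for exact tabular updates. For sparse and kernel critics, the whole method runs in polynomial time without an oracle.

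## 1 Introduction

Kakade and Langford (2002) and Bagnell et al. (2003) reduced reinforcement learning to supervised learning, provided the learner is given a good restart distribution. The theory of policy gradient methods has largely kept this proviso. Bhandari and Russo (2021) showed that large step-sizes turn these methods into soft policy iteration, so that they converge linearly. Their setting has tabular policies, exact gradients and a fully supported initial distribution, and they asked what survives under function approximation and sampling. Later answers (Alfano and Rebeschini, 2022; Yuan et al., 2023), like the sublinear bounds of Agarwal et al. (2021), depend on how well a *given* distribution covers the state space. For the true initial distribution, the resulting coefficient is typically infinite.

We remove the proviso for general critic classes. The algorithm builds its own restart distribution from ordinary episodes, and it pays only for the coverage coefficient of the *best possible* one.

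The obstacle is that exploration requires optimizing artificial rewards. A critic that represents every value function of the true costs need not represent those of an artificial reward. It does so when the reward is supported on states where the choice of action matters, but these states are unknown, and the learner may not yet have seen any informative cost. Our main observation is that a calibrated predictor of the action, given the current state and a later one, supplies such rewards. Calibration forces the predictor to be nearly zero when the action cannot influence the later state.

**Scope and purpose of this work:** The contribution is computational. To our knowledge, this is the first polynomial-time reduction from online reinforcement learning to supervised learning under value realizability and coverability alone. The polynomials have large degree, and the tolerated approximation error is a small inverse polynomial. Realizability is required for all policies, including time-varying ones. The regression oracle must accept labels that its class does not fit exactly.

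**On related and concurrent work:** Xie et al. (2023) introduced coverability, using Bellman completeness and a global optimistic search. Efficient methods in this line need model or weight-function classes (Amortila et al., 2024), or resets to visited states (Mhammedi et al., 2024). Other reductions treat block MDPs (Misra et al., 2020; Rohatgi and Foster, 2025), or low-rank MDPs with a min-max oracle (Mhammedi et al., 2023a).

With known linear features, Agarwal et al. (2020) combine policy gradient with exploration bonuses. For linear action values, Weisz et al. (2023) obtained polynomial sample complexity, and Mhammedi (2025) gave an algorithm based on a classification oracle. Recent efficient algorithms treat deterministic transitions (Ke et al., 2026), offline data (Zheng, 2026) and linear Bellman completeness (Fan, 2026). All of these use known features.

Several of our tools are borrowed. Lemma 2 adapts an argument of Weisz et al. (2023). Defining rewards by a pair classifier follows Misra et al. (2020) and Rohatgi and Foster (2025). Multi-step action prediction and truncated comparison policies appear in Mhammedi et al. (2023b). Our calibration routine is a form of multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022), and the outer loop follows Hazan et al. (2019).

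## 2 Problem Formulation

The MDP has a finite but arbitrarily large state space $\mathcal S$, $k$ actions, costs $g(s,a)\in[0,1]$, transition kernel $P$, initial distribution $\rho$ and discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$ and $\bar\gamma=\sqrt\gamma$, so that $1/(1-\bar\gamma)\le 2H$. The learner starts each episode from $\rho$, observes states and costs, and may end the episode at any time. It cannot reset to any other state.

**Policies and cost-to-go functions.** A policy $\pi=(\pi_0,\pi_1,\dots)$ is a sequence of randomized decision rules. It is stationary if the rules coincide. The uniform rule and the uniform policy are both denoted by $u$. For a rule $\chi$, write $h(s,\chi)=\sum_a\chi(a|s)h(s,a)$, and let $P_\chi$ be its transition matrix. Define
$$J_\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tg(s_t,a_t)\,\Big|\,s_0=s\Big],$$
$$Q_\pi(s,a)=(1-\gamma)g(s,a)+\gamma\sum_{s'}P(s'|s,a)J_\pi(s').$$
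Both lie in $[0,1]$. For a measure $\nu$, write $\nu(r)=\sum_s\nu(s)r(s)$. The loss is $\ell(\pi)=\rho(J_\pi)$, with minimum $\ell^*$. The *range* of a state under a policy $\sigma$ is
$$\Delta_\sigma(s)=\max_aQ_\sigma(s,a)-\min_aQ_\sigma(s,a).$$
For a finite list $\mathcal P$ of policies, put $\Delta_{\mathcal P}=\sum_{\sigma\in\mathcal P}\Delta_\sigma$.

**State distributions.** Let $d_t^\pi$ be the law of $s_t$ under $\pi$, and let $\eta_\pi=(1-\gamma)\sum_t\gamma^td_t^\pi$. The coverability coefficient is
$$C=\sum_s\mu(s),\qquad \mu(s)=\sup_{\pi,t}d_t^\pi(s).$$
Equivalently, $C$ is the minimum of $\sup_{\pi,t}\|d_t^\pi/\omega\|_\infty$ over distributions $\omega$. The learner does not know $\mu$.

A distribution is *reachable* if it is a mixture of laws $d_t^\pi$. We store it as a procedure that draws $(\pi,t)$. The learner can then sample a state from it and continue the episode from that state. Every reachable distribution is pointwise at most $\mu$.

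**The critic class.** Let $\mathcal F$ be a class of functions $\mathcal S\to[-1,1]$ that contains the constant $1$. Let $\mathrm{co}(\mathcal F)$ be the convex hull of $\pm\mathcal F$. Distances are in the maximum norm unless stated otherwise.

**Assumption 1.**

1. For every $\pi$ and $a$, the function $Q_\pi(\cdot,a)$ is within $\zeta$ of $B\,\mathrm{co}(\mathcal F)$.
2. The set $\{Q_\pi\}$ can be covered by $2^D$ balls of radius $\zeta$.

The basic example is a finite class $\mathcal Q$ that contains every $Q_\pi$ up to error $\zeta$, such as a discretized neural network. Both conditions then hold with $\mathcal F=\{q(\cdot,a):q\in\mathcal Q,\ a\le k\}\cup\{1\}$, $B=1$ and $D=\lceil\log_2(k|\mathcal Q|+1)\rceil$.

**The regression oracle.** The oracle receives an accuracy $\xi$, a failure probability $\delta'$, and $\mathrm{poly}(D,1/\xi,\log(1/\delta'))$ independent samples of a triple $(s,s',z)$ with $|z|\le1$. With probability $1-\delta'$, it returns an efficiently evaluable $h:\mathcal S^2\to[-1,1]$ such that
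$$\mathbb E[z\,h(s,s')]\ \ge\ \sup_{f_1,f_2,f_3\in\mathcal F}\big|\mathbb E[z\,f_1(s)f_2(s')f_3(s')]\big|-\xi .$$
If $\log_2|\mathcal F|\le D$, least squares over the products $\pm f_1f_2f_3$ is such an oracle. Indeed, fitting the labels $z/\xi$ maximizes the empirical mean of $zh-\xi h^2/2$, and Hoeffding's inequality with a union bound gives the guarantee.

## 3 Linear convergence of approximate policy iteration

A restart distribution need not cover every state. It only has to control errors that are bounded by a range.

**Definition.** A distribution $\nu$ is a $(\Lambda,\epsilon_1)$-*cover* if
$$\gamma^td_t^\pi(r)\le\Lambda\,\nu(r)+\epsilon_1$$
for all policies $\pi,\sigma$, all $t\ge0$ and all functions $0\le r\le\Delta_\sigma$.

Consider stationary iterates $\pi^{j+1}=(1-\alpha)\pi^j+\alpha\pi^j_+$, where $\alpha\in(0,1]$ and $\pi_+^j$ is meant to be greedy. Its error is
$$r_j(s)=Q_{\pi^j}(s,\pi^j_+)-\min_aQ_{\pi^j}(s,a)\in[0,\Delta_{\pi^j}(s)].$$
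The next lemma combines the argument of Bhandari and Russo (2021) with error propagation in the style of Munos (2003).

**Lemma 1.** If $\gamma^id_i^\pi(r_j)\le\epsilon_2$ for all $\pi$, all $i$ and all $j<t$, then
$$\ell(\pi^t)-\ell^*\le(1-\alpha(1-\gamma))^t+4H^2\sqrt{\epsilon_2}.$$

*Proof.* Write $J_j=J_{\pi^j}$, $P_j=P_{\pi^j}$ and $TJ_j=\min_aQ_{\pi^j}(\cdot,a)\le J_j$. Let $J^*$ and $P_*$ belong to an optimal stationary policy. The Bellman equations give
$$J_{j+1}-J_j=\alpha\sum_{l\ge0}(\gamma P_{j+1})^l\,(TJ_j-J_j+r_j).$$
Of the nonpositive terms involving $TJ_j-J_j$, keep only the one with $l=0$. Since $TJ_j-J^*\le\gamma P_*(J_j-J^*)$,
$$J_{j+1}-J^*\le M(J_j-J^*)+\alpha\sum_{l\ge0}(\gamma P_{j+1})^lr_j,\qquad M=(1-\alpha)I+\alpha\gamma P_* .$$
By hypothesis,
$$\rho(\gamma P_*)^i(\gamma P_{j+1})^lr_j\le\min(\gamma^{i+l},\epsilon_2)\le\bar\gamma^{\,i+l}\sqrt{\epsilon_2}.$$
Expanding $M^m$ binomially therefore gives
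$$\rho M^m\sum_l(\gamma P_{j+1})^lr_j\le2H\sqrt{\epsilon_2}\,(1-\alpha(1-\bar\gamma))^m.$$
Unroll the recursion, and use $\sum_m\alpha(1-\alpha(1-\bar\gamma))^m\le2H$. ∎

## 4 A connection between value functions and dynamics

Assumption 1 mentions only the true costs, but it also constrains the transitions into states of positive range. For $r:\mathcal S\to\mathbb R$, define
$$G^\pi r(s,a)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb E[r(s_t)],$$
where $(s_0,a_0)=(s,a)$ and $\pi$ is started at $s_1$. This is the mean of $r$ at a geometrically distributed time. Abbreviate $G=G^u$ and $G_ar=Gr(\cdot,a)$, allowing $a=u$. Each $G_a$ is a Markov kernel on $\mathcal S$.

**Lemma 2.** Let $|r|\le\min(1,K\Delta_{\mathcal P})$. For any $\pi$ and $n$, the sum of the first $n$ terms of $G^\pi r$ equals $K(1-\gamma)/\gamma$ times a sum of $n|\mathcal P|$ differences $Q_{\pi'}-Q_{\pi''}$. The remaining terms total at most $\gamma^n$ in absolute value.

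*Proof.* Write $r=K\sum_{\sigma\in\mathcal P}r_\sigma$ with $|r_\sigma|\le\Delta_\sigma$. Mixing the best and worst action at each state gives rules $\chi',\chi''$ with
$$Q_\sigma(s,\chi')-Q_\sigma(s,\chi'')=r_\sigma(s).\tag{1}$$
Let $\pi'=(\pi_0,\dots,\pi_{t-2},\chi',\sigma)$, and define $\pi''$ in the same way from $\chi''$. Then $Q_{\pi'}-Q_{\pi''}=\gamma^t\mathbb E[r_\sigma(s_t)]$. Sum over $\sigma$ and $t\le n$. The tail bound follows from $|r|\le1$. ∎

So the critic can evaluate any reward that is bounded by a multiple of a range. These rewards form a convex set, and a convex set with a small covering number is nearly low-dimensional. The next lemma makes this precise. It is proved in Appendix A, as are Lemmas 4–6.

**Lemma 3.** Let $\mathcal C$ be a symmetric convex set of $[-1,1]$-valued functions of $(s,a)$, covered by fewer than $2^m$ balls of radius $\xi$. Put $\xi'=m(2m+1)\xi$. There are $\varphi_1,\dots,\varphi_m\in\mathcal C$ with the following properties.

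1. Each $h\in\mathcal C$ is within $\xi'$ of some $\sum_lc_l\varphi_l$ with $|c_l|\le2$.
2. Fix $a$ (possibly $u$), a distribution $\omega$ on $\mathcal S$ and $\lambda>0$. Put
$$\varphi(s)=(\varphi_l(s,a))_l,\qquad\Gamma=\mathbb E_\omega[\varphi\varphi^\top],\qquad\kappa(s,x)=\varphi(s)^\top(\Gamma+\lambda I)^{-1}\varphi(x).$$
Then $\mathbb E_{s,x\sim\omega}\,\kappa(s,x)^2\le m$, and
$$\Big\|\sup_{h\in\mathcal C}\big|h(\cdot,a)-\mathbb E_{x\sim\omega}[\kappa(\cdot,x)h(x,a)]\big|\Big\|_{L^2(\omega)}\le2m\sqrt\lambda+2\sqrt m\,\xi'.$$

The functions $\varphi_l$ appear only in the analysis.

## 5 Policy gradient methods with a learned initial distribution

Fix an accuracy $\epsilon$ and a failure probability $\delta$. Let $Z$ be an integer with
$$Z\ge\max\{k,H,B,C,D,1/\epsilon,\log(1/\delta),Z_0\}.$$
Set
$$L=Z^c,\qquad n=Z^2,\qquad\theta=L^{-1/2},\qquad\beta=L^{-13},\qquad\zeta=L^{-56}.$$

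We write $X\lesssim Y$ if $X\le Z^{c'}Y$ for an absolute constant $c'$ that *does not depend on $c$*. Only finitely many such constants occur. We choose the integer $c$ large enough that $L^{1/4}$ dominates every resulting power of $Z$. We then choose $Z_0$ large enough that $\gamma^n\le e^{-Z}\le\zeta$. Every oracle call and empirical estimate uses fresh samples and has failure probability $e^{-\sqrt L}$.

**Calibration.** The input is a distribution of triples $(s,s',y)$ with $|y|\le1$, and a reachable distribution $\nu$. For a predictor $b:\mathcal S^2\to[-1,1]$ and a state $x$, called an *anchor*, define
$$\mathrm{viol}(x)=\sup\big|\mathbb E\big[(y-b(s,s'))\,b(s,s')^i\,b(s,x)^j\,f_1(s)f_2(s')f_3(s')\big]\big|.$$
The supremum is over $i\in\{0,1\}$, $j\in\{0,1,2\}$ and $f_1,f_2,f_3\in\mathcal F$. Start from $b=0$ and repeat the following pass.

1. Draw $\lceil4\sqrt L/\zeta\rceil$ anchors from $\nu$.
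2. For each anchor $x$ and each $i,j$, put $w=b(s,s')^ib(s,x)^j$. Call the oracle with $z=(y-b)w/2$ and accuracy $\zeta/16$, obtaining $h$. Estimate $\mathbb E[(y-b)wh]$ to within $\zeta/16$.
3. If some estimate is at least $\zeta/4$, add the corresponding $(\zeta/8)wh$ to $b$ and clip to $[-1,1]$. Otherwise return $b$.

**Lemma 4.** Calibration makes at most $32/\zeta^2$ updates. Its output is efficiently evaluable and satisfies $\nu(\mathrm{viol})\le\zeta$.

**Critic.** To estimate $W(s)=\mathbb E[y|s]$ under $s\sim\nu$, run Calibration with $s'=s$ and return $q(s)=b(s,s)$.

**Lemma 5.** For every $W'\in K\,\mathrm{co}(\mathcal F)$,
$$\nu((q-W)^2)\le(K+1)\zeta+2\nu(|W-W'|).$$

**Reach.** This is policy search by dynamic programming (Bagnell et al., 2003) for a reward $r:\mathcal S\to[0,1]$. Start from $\pi^{[0]}=u$. For $j=0,\dots,n-1$:

1. For each action $a$, use Critic to fit $q_j(\cdot,a)$ to $G^{\pi^{[j]}}r(\cdot,a)$. To obtain a sample, draw $s\sim\nu$, play $a$, follow $\pi^{[j]}$ until the geometric time, and record $r$ at the final state. Call the law of that final state a *probe*.
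2. Form $\pi^{[j+1]}$ by placing the rule $\arg\max_aq_j(s,a)$ in front of $\pi^{[j]}$.

Return $\hat\pi=\pi^{[n]}$.

Call a policy $\bar\pi$ *dominated* if $\eta_{\bar\pi}\le16kHL\,\nu$. Reach competes with all dominated policies, unless a probe meets the part of the reward that is not bounded by a range.

**Lemma 6.** Let $r=r'+r''$ with $r',r''\ge0$, $r'\le L^{14}\Delta_{\mathcal P}$ and $|\mathcal P|\lesssim1$. Suppose $r''$ has mean at most $L^{-4}$ under every probe. Then $\eta_{\bar\pi}(r)-\eta_{\hat\pi}(r)\lesssim1/L$ for every dominated $\bar\pi$.

**Exploration.** For a reachable $d$, let $d^\sharp=(1-\bar\gamma)\sum_{j\ge0}\bar\gamma^jdP_u^j$. This appends a geometric number of uniform steps. Start from $\nu=\rho^\sharp$ and perform $L^{14}$ rounds of the following.

1. For each action $a$, run Calibration on the following data to obtain $b^a$. Draw $s\sim\nu$, and then:
   - with probability $\theta$, set $y=1$ and draw $s'\sim G_a(\cdot|s)$;
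   - with probability $\theta$, set $y=-1$ and draw $s'\sim G_u(\cdot|s)$;
   - otherwise, set $y=0$ and draw $s'\sim\nu$ from an independent episode.
2. Draw $L^2$ fresh anchors from $\nu$. For each anchor $x$ and action $a$, run Reach with the reward $r(s)=b^a(s,x)^2$.
3. Estimate the score $\eta_{\hat\pi}(r)-L^{1/4}\nu(r)$ of each run to within $1/L$. Let $\pi_{\rm best}$ be the policy with the highest estimated score.
4. Let $d_{\rm probe}$ be the uniform mixture of this round's $k^2nL^2$ probes. Set
$$d=\tfrac13\big(\rho+\eta_{\pi_{\rm best}}+d_{\rm probe}\big)^\sharp,\qquad\nu\leftarrow(1-\beta)\nu+\beta d .$$

Return $\nu_{\rm out}$, the average of the distributions $\nu$ with which the rounds began.

The two policy gradient methods below start from $\pi^0=u$. At iteration $t$, they use Critic to fit $q^t(\cdot,a)$ to $Q_{\pi^t}(\cdot,a)$ under $\nu_{\rm out}$. The label is the cost at step $i$ of a rollout, where $i\ge0$ has probability $(1-\gamma)\gamma^i$.

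**Frank-Wolfe.** Set $\pi^{t+1}=(1-\alpha)\pi^t+\alpha\pi^t_+$, where $\pi^t_+$ minimizes $q^t(s,\cdot)$ at each state.

**Natural policy gradient.** Set $\pi^{t+1}(a|s)\propto\pi^t(a|s)\exp(-\alpha_tq^t(s,a))$, with $\alpha_t=\zeta^{-(t+1)}$.

## 6 Main result: geometric convergence

**Theorem 1.** There are absolute constants $c$ and $Z_0$ for which the following holds. Suppose Assumption 1 holds with $\zeta=Z^{-56c}$. Then, with probability at least $1-\delta$:

**(a) Exploration.** The reachable distribution $\nu_{\rm out}$ is a $\big(16kH^2L^{15},\ \epsilon^2/(32H^4)\big)$-cover.

**(b) Frank-Wolfe.** For a fixed step-size $\alpha\in(0,1]$ and all $t\le L$,
$$\ell(\pi^t)-\ell^*\le(1-\alpha(1-\gamma))^t+\epsilon.$$

**(c) Natural policy gradient.** For all $t\le L$,
$$\ell(\pi^t)-\ell^*\le\gamma^t+\epsilon.$$

Exploration, and each later iteration, uses $Z^{O(1)}$ oracle calls. The expected number of environment steps, arithmetic operations and evaluations of oracle outputs is also $Z^{O(1)}$.

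In particular, $\lceil H\log(1/\epsilon)\rceil$ natural gradient updates give a $2\epsilon$-optimal policy. No bound depends on $|\mathcal S|$ or on $\min_s\rho(s)$. In the following two cases the oracle can be removed (see Appendix B).

**Corollary 1.** Suppose all $Q_\pi$ lie in one unknown linear space of dimension $d_0$. Suppose also that one of the following holds.

1. Each $Q_\pi(\cdot,a)$ is a combination of $N$ known features bounded by $1$, with coefficients of $\ell_1$-norm at most $B$.
2. Each $Q_\pi(\cdot,a)$ has norm at most $B$ in the Hilbert space of a known, efficiently evaluable kernel bounded by $1$.

Then an $\epsilon$-optimal policy can be learned without an oracle. The number of episodes and the expected time are polynomial in $k,H,B,C,d_0,1/\epsilon$ and $\log(1/\delta)$. In case 1, the episodes also depend polynomially on $\log N$, and the time on $N$.

**Discussion of results:**

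1. *Low-rank MDPs.* If $P$ has rank $d_1$, then $d_0\le d_1+1$ and $C\le d_1+1$. Corollary 1 therefore learns low-rank MDPs whose unknown representation is sparse or has bounded kernel norm, with no condition on the spectrum of the kernel. Sparse linear MDPs were treated by Golowich et al. (2024a). The corollary itself does not require $P$ to have low rank.
2. *Dependence on $C$.* Realizability alone is not enough. A binary tree with one good leaf satisfies Assumption 1 with $D$ polynomial in the depth, yet it requires exponentially many episodes (Krishnamurthy et al., 2016).
3. *Why the oracle sees two states.* Golowich et al. (2024b) show that ordinary regression on single states does not suffice even for block MDPs. Rohatgi and Foster (2025) show that regression on pairs is necessary for reward-free exploration there.

### 6.1 Proof of Theorem 1

We work on the event that no oracle call, estimate or draw of anchors fails. There are $L^{O(1)}$ of these, and each fails with probability at most $e^{-\sqrt L}$. For large $Z_0$, the total is at most $e^{-Z}\le\delta$.

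Each round adds $O(H)$ to the expected length of an episode, and all sample sizes are $L^{O(1)}$. This gives the resource bounds.

**Part (a): Exploration.** Every $\nu$ in the algorithm satisfies $\nu P_u\le\nu/\bar\gamma$ and $\rho\le6H\nu$, because the initial distribution and every $d$ do. Also $P_\chi\le kP_u$ for every rule $\chi$. Summing geometric series gives
$$\nu G_a\le3k\,\nu,\qquad\eta_u\le12H\,\nu.\tag{2}$$

Put $p=\epsilon^4/(2^{14}H^{11})$, so that $p\gtrsim1$. A *witness* against $\nu$ consists of a dominated policy $\bar\pi$, a policy $\sigma$ and a set $U$ such that
$$\nu(U)\le1/L,\qquad\eta_{\bar\pi}(\mathbf 1_U\Delta_\sigma)>p .$$
Step 1 shows that a distribution with no witness is a cover. Steps 2–5 show that a witness forces progress. Step 6 bounds the total progress.

**Step 1: Without a witness, $\nu$ is a cover.** Given $\pi$, define $\bar\pi$ and its state laws $\bar d_t$ recursively. Let $U_t=\{s:\bar d_t(s)>L\nu(s)\}$. Let $\bar\pi_t$ equal $u$ on $U_t$ and $\pi_t$ elsewhere. Then $\nu(U_t)\le1/L$, and
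$$\bar d_{t+1}\le\bar d_tP_u+kL\,\nu P_u.$$
By induction, $\bar d_t\le(6H+kLt)\bar\gamma^{-t}\nu$. Hence $\eta_{\bar\pi}\le(12H+4kHL)\nu$, so $\bar\pi$ is dominated.

Let $0\le r\le\Delta_\sigma$, and choose $\chi',\chi''$ for $r$ as in (1). Then
$$\gamma^td_t^\pi(r)=\ell(\pi_0,\dots,\pi_{t-1},\chi',\sigma)-\ell(\pi_0,\dots,\pi_{t-1},\chi'',\sigma).$$
In each loss, replace $\pi_i$ by $\bar\pi_i$ for $i=0,\dots,t-1$ in that order. The $i$-th replacement changes the loss by at most $\gamma^i\bar d_i(\mathbf 1_{U_i}\Delta_{\sigma'})$, where $\sigma'$ is the policy followed after time $i$. Since there is no witness, this is at most $\min(\gamma^i,Hp)\le\bar\gamma^{\,i}\sqrt{Hp}$. Therefore
$$\gamma^td_t^\pi(r)\le\gamma^t\bar d_t(r)+4H\sqrt{Hp}\le16kH^2L\,\nu(r)+\frac{\epsilon^2}{32H^4}.\tag{3}$$

**Step 2: Replacing the witness by a product of critics.** Fix a round that has a witness, and write $\bar\eta=\eta_{\bar\pi}$. For any $r$, telescoping along a trajectory of $\bar\pi$ gives
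$$\bar\eta(r)-\eta_u(r)=\sum_t\gamma^{t+1}d_t^{\bar\pi}\big(Gr(\cdot,\bar\pi_t)-G_ur\big)\le H\sum_a\bar\eta(|G_ar-G_ur|).$$
By (2), every $r:\mathcal S\to[0,1]$ therefore satisfies
$$\nu(r)\lesssim1/L\ \text{ and }\ \bar\eta(r)\gtrsim1\quad\Longrightarrow\quad\bar\eta(|G_ar-G_ur|)\gtrsim1\ \text{ for some action }a.\tag{4}$$

Apply (4) to $r=\mathbf 1_U\Delta_\sigma$, obtaining an action $a_0$. Let $W$ be the sum of the first $n$ terms of $Gr$, and define
$$R(s)=\big(W(s,a_0)-W(s,u)\big)^2\in[0,1].$$
Jensen's inequality gives $\bar\eta(R)\gtrsim1$, and (2) gives $\nu(R)\le6k/L$. A second application of (4) gives an action $a$, fixed from now on, with
$$\bar\eta(|G_aR-G_uR|)\gtrsim1.\tag{5}$$

The set $U$ may be arbitrarily complicated, but $R$ is simple. By Lemma 2, $W$ is a combination of $2n$ action-value functions with coefficients of size at most $1$. This has two consequences:

- $R$ is within $\lesssim\zeta$ of a combination of products $f_2f_3$ whose coefficients have total absolute value $\lesssim1$.
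- $R\le\Delta_{\mathcal P_0}$ for a list $\mathcal P_0$ of $2n$ policies.

Let $\mathcal C=\{G(Rv):\|v\|_\infty\le1\}$. By Lemma 2, each member is within $\gamma^n$ of $(1-\gamma)/\gamma$ times a sum of $2n^2$ differences of action-value functions. So $\mathcal C$ is covered by $2^{4n^2D}$ balls of radius $\lesssim\zeta$, and Lemma 3 applies with $m\lesssim1$ and $\xi'\lesssim\zeta$. Each $\varphi_l(\cdot,a)$ and $\varphi_l(\cdot,u)$ is within $\lesssim\zeta$ of $4n^2B\,\mathrm{co}(\mathcal F)$.

Let $\mathcal P$ list the policies that appear in these representations of $\varphi_1,\dots,\varphi_m$. Then $|\mathcal P|\lesssim1$. Define
$$\mathcal N=\{s:\Delta_{\mathcal P}(s)<L^{-14}\}.$$
By Lemma 3(1), the action has almost no effect on $\mathcal N$:
$$|G_a(Rv)(s)-G_u(Rv)(s)|\lesssim L^{-14}\qquad\text{for all }s\in\mathcal N\text{ and }\|v\|_\infty\le1.\tag{6}$$

**Step 3: Calibration holds state by state.** Write $b=b^a$ and $b_s=b(s,\cdot)$. For $i\in\{0,1\}$, define the conditional residual
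$$e_i(s)=\mathbb E\big[(y-b(s,s'))\,b(s,s')^iR(s')\,\big|\,s\big].$$
By the construction of the data,
$$e_i(s)=\theta\,(G_a-G_u)(Rb_s^i)(s)-\theta\,(G_a+G_u)(Rb_s^{i+1})(s)-(1-2\theta)\,\nu(Rb_s^{i+1}).\tag{7}$$
Calibration controls only certain averages of $e_i$. We claim that nevertheless
$$\|e_i\|_{L^2(\nu)}\lesssim L^{-14}.\tag{8}$$

The reason is that $e_i$ is itself close to a combination of the tested functions. For each $s$ and $j\le2$, the function $G(Rb_s^j)$ belongs to $\mathcal C$. Apply Lemma 3(2) with $\omega=\nu$ and $\lambda=L^{-28}$. Up to an $L^2(\nu)$ error $\lesssim L^{-14}$, the function $s\mapsto G_a(Rb_s^j)(s)$ equals
$$\sum_l\varphi_l(s,a)\sum_x\Big[\sum_{s_1}\nu(s_1)\big((\Gamma+\lambda I)^{-1}\varphi(s_1)\big)_l\,G_a(x|s_1)\Big]R(x)\,b(s,x)^j .$$
By (2), the bracket has absolute value at most $3k\sqrt m\,\nu(x)/\lambda$. The same argument applies to $G_u$, and $\nu(Rb_s^j)=\mathbb E_{x\sim\nu}[R(x)b(s,x)^j]$ holds exactly. Hence $\|e_i-\tilde e_i\|_{L^2(\nu)}\lesssim L^{-14}$ for a function of the form
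$$\tilde e_i(s)=\mathbb E_{x\sim\nu}\sum_{F}\sum_{j=0}^2c_{F,j}(x)\,F(s)\,b(s,x)^j,\qquad|c_{F,j}(x)|\lesssim L^{28}.$$
Here $F$ ranges over the constant $1$ and the functions $\varphi_l(\cdot,a)$ and $\varphi_l(\cdot,u)$.

The representations of $F$ and $R$ from Step 2 give
$$\big|\nu\big(e_i\,F\,b(\cdot,x)^j\big)\big|\lesssim\mathrm{viol}(x)+\zeta .$$
Lemma 4 then yields $|\nu(e_i\tilde e_i)|\lesssim L^{28}\zeta=L^{-28}$. In $L^2(\nu)$ we have $\|e_i\|^2\le|\nu(e_i\tilde e_i)|+\|e_i\|\,\|e_i-\tilde e_i\|$, and (8) follows.

**Step 4: Some anchor gives a useful reward.** Write $r_x(s)=b(s,x)^2$. Define a measure on anchors by
$$\psi(x)=R(x)\,(\bar\eta G_a+\bar\eta G_u)(x).$$
Its mass is at most $2$. By (2) and domination, $\psi(x)\lesssim L\,R(x)\nu(x)$. We prove three estimates.

*The reward is attainable.* Equation (7) with $i=0$ gives
$$|G_aR-G_uR|(s)\le(G_a+G_u)(R|b_s|)(s)+\frac{\nu(R)+|e_0(s)|}{\theta}.$$
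The last term has $\bar\eta$-mean $\lesssim L^{-1/2}$, by (8) and domination. So (5) gives some $a'\in\{a,u\}$ such that the functions $h_s=G_{a'}(R|b_s|)$ satisfy $\mathbb E_{s\sim\bar\eta}\,h_s(s)\gtrsim1$.

We now decouple the two occurrences of $s$, as in the trace-rank inequality of Russo and Van Roy (2016). Lemma 3(2) with $\omega=\bar\eta$ and $\lambda=L^{-28}$, followed by Cauchy-Schwarz, gives
$$1\lesssim\mathbb E_{s,s_1\sim\bar\eta}[\kappa(s,s_1)h_s(s_1)]\le\big(m\,\mathbb E_{s,s_1\sim\bar\eta}\,h_s(s_1)^2\big)^{1/2}.$$
Jensen's inequality gives $h_s(s_1)^2\le G_{a'}(Rb_s^2)(s_1)$. Therefore
$$\sum_x\psi(x)\,\bar\eta(r_x)\gtrsim1.\tag{9}$$

*The reward is rare under $\nu$.* Equation (7) with $i=1$ gives
$$\nu(Rb_s^2)\le2\theta\,\big|(G_a-G_u)(Rb_s)(s)\big|+2|e_1(s)|.\tag{10}$$
By (2) and (8), the right side has $\nu$-mean $\lesssim\theta/L$. Since $\psi\lesssim LR\nu$,
$$\sum_x\psi(x)\,\nu(r_x)\lesssim L^{-1/2}.\tag{11}$$

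*The reward nearly vanishes on $\mathcal N$.* Integrate (10) over $\mathcal N$ only, and use (6) and (8). This gives
$$\sum_x\psi(x)\,\nu(r_x\mathbf 1_{\mathcal N})\lesssim L^{-13}.\tag{12}$$

Let $4p_1$ be the left side of (9). The anchors with $\bar\eta(r_x)\ge p_1$ have $\psi$-mass at least $2p_1$. Apply Markov's inequality to (11) and to (12), discarding mass at most $p_1/2$ each time. There remains a set of anchors of $\psi$-mass at least $p_1$ on which
$$\bar\eta(r_x)\gtrsim1,\qquad\nu(r_x)\lesssim L^{-1/2},\qquad\nu(r_x\mathbf 1_{\mathcal N})\lesssim L^{-13}.\tag{13}$$
This set has $\nu$-mass $\gtrsim1/L$, and it is determined before the $L^2$ anchors are drawn. Except with probability $e^{-\sqrt L}$, one of them satisfies (13).

**Step 5: The round makes progress.** Take such an anchor $x$. Split $r_x=r'+r''$, where $r''=r_x\mathbf 1_{\mathcal N}$. Then $r'\le L^{14}\Delta_{\mathcal P}$. We show that some $r:\mathcal S\to[0,1]$ satisfies
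$$d(r)^2\ge6C\,\big(\nu(r)+\beta C\big).\tag{14}$$

Suppose first that $r''$ has mean greater than $L^{-4}$ under some probe. There are $\lesssim L^2$ probes and $d\ge d_{\rm probe}/(6H)$, so $d(r'')^2\gtrsim L^{-12}$. On the other hand, $\nu(r'')+\beta C\lesssim L^{-13}$. Thus (14) holds with $r=r''$. The algorithm does not need to identify this function.

Otherwise Lemma 6 applies. By (13), the run of Reach on $r_x$ has score $\gtrsim1$, and hence so does the selected run. If $r$ is the reward of the selected run, then $\eta_{\pi_{\rm best}}(r)\gtrsim1$ and $\nu(r)\le L^{-1/4}$. Since $d\ge\eta_{\pi_{\rm best}}/(6H)$, inequality (14) holds again.

**Step 6: Completing the proof of (a).** Summing over states with $\mu(s)>0$, define
$$\Phi(\nu)=\sum_s\mu(s)\log\big(\nu(s)/\mu(s)+\beta\big)\in[C\log\beta,\ C\log2].$$
Let $z=d/(\nu+\beta\mu)$. Since $d\le\mu$, we have $\beta z\le1$. The update multiplies $\nu/\mu+\beta$ by at least $(1-\beta)(1+\beta z)$. Hence $\Phi$ increases by at least
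$$\beta\Big(\frac12\sum_s\mu(s)z(s)-2C\Big)\ \ge\ \beta\Big(\frac12\sum_s\frac{d(s)^2}{\nu(s)+\beta\mu(s)}-2C\Big).$$
By Cauchy-Schwarz, the last sum is at least $d(r)^2/(\nu(r)+\beta C)$ for every $r:\mathcal S\to[0,1]$. By (14), each round with a witness therefore increases $\Phi$ by at least $\beta C$.

If all $L^{14}$ rounds had a witness, the total increase would be at least $LC>C\log(2/\beta)$, which is impossible. So some round's $\nu$ satisfies (3). Since $\nu\le L^{14}\nu_{\rm out}$, part (a) follows.

**Part (b): Frank-Wolfe.** Lemma 5 and Assumption 1 give
$$\nu_{\rm out}\big(|q^t(\cdot,a)-Q_{\pi^t}(\cdot,a)|\big)\lesssim\sqrt\zeta=L^{-28}.$$
The greedy error satisfies $r_t\le2\sum_a|q^t(\cdot,a)-Q_{\pi^t}(\cdot,a)|$, so $\nu_{\rm out}(r_t)\lesssim L^{-28}$. By part (a), the hypothesis of Lemma 1 holds with $\epsilon_2=\epsilon^2/(16H^4)$. This proves (b).

**Part (c): Natural policy gradient.** Unrolling the update gives
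$$\pi^{t+1}(\cdot|s)\propto\exp\Big(-\alpha_t\Big[q^t(s,\cdot)+\sum_{j<t}\zeta^{t-j}q^j(s,\cdot)\Big]\Big).$$
The sum over $j<t$ has absolute value at most $2\zeta$. Under this softmax distribution, the mean of the bracket exceeds its minimum by at most $(\log k)/\alpha_t$. Hence
$$q^t(s,\pi^{t+1})\le\min_aq^t(s,a)+(4+\log k)\zeta.$$
The argument of part (b) now applies with $\alpha=1$ and $\pi^t_+=\pi^{t+1}$. ∎

## 7 Conclusion and Future Work

When the critic class represents the values of all policies, a good restart distribution only has to exist. Regression on pairs of states is enough to construct one, and policy gradient methods then keep their tabular geometric rates.

It remains open whether the same holds when only the policies in the actor's own class have representable values. It would also be valuable to lower the degree of the polynomial, and to weaken the oracle so that it need only solve well-specified regression problems.

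## References

- Agarwal, Henaff, Kakade and Sun (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*.
- Agarwal, Kakade, Lee and Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Alfano and Rebeschini (2022). Linear convergence for natural policy gradient with log-linear policy parametrization. arXiv:2209.15382.
- Amortila, Foster and Krishnamurthy (2024). Scalable online exploration via coverability. *ICML*.
- Awerbuch and Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- Bagnell, Kakade, Ng and Schneider (2003). Policy search by dynamic programming. *NeurIPS*.
- Bhandari and Russo (2021). On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*.
- Fan (2026). Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
- Golowich, Moitra and Rohatgi (2024a). Exploring and learning in sparse linear MDPs without computationally intractable oracles. *STOC*.
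- Golowich, Moitra and Rohatgi (2024b). Exploration is harder than prediction. *FOCS*.
- Gopalan, Kim, Singhal and Zhao (2022). Low-degree multicalibration. *COLT*.
- Hazan, Kakade, Singh and Van Soest (2019). Provably efficient maximum entropy exploration. *ICML*.
- Hébert-Johnson, Kim, Reingold and Rothblum (2018). Multicalibration. *ICML*.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Ke, Zhang and Wang (2026). Frozen policy iteration. arXiv:2603.00716.
- Krishnamurthy, Agarwal and Langford (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Mhammedi (2025). Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. *COLT*.
- Mhammedi, Block, Foster and Rakhlin (2023a). Efficient model-free exploration in low-rank MDPs. *NeurIPS*.
- Mhammedi, Foster and Rakhlin (2023b). Representation learning with multi-step inverse kinematics. *ICML*.
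- Mhammedi, Foster and Rakhlin (2024). The power of resets in online reinforcement learning. *NeurIPS*.
- Misra, Henaff, Krishnamurthy and Langford (2020). Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*.
- Munos (2003). Error bounds for approximate policy iteration. *ICML*.
- Rohatgi and Foster (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. *COLT*.
- Russo and Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Weisz, György and Szepesvári (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*.
- Xie, Foster, Bai, Jiang and Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Yuan, Du, Gower, Lazaric and Xiao (2023). Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*.
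- Zheng (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.

## Appendix A: Proof of supporting lemmas

**Proof of Lemma 3.** Suppose no subspace of dimension less than $m$ comes within $m\xi$ of every member of $\mathcal C$. Then we can choose $h_1,\dots,h_m\in\mathcal C$, each at distance more than $m\xi$ from the span of its predecessors. The $2^m$ points $\frac1m\sum_l\pm h_l$ lie in $\mathcal C$. Any two are more than $2\xi$ apart, as one sees from the last index at which their signs differ. This contradicts the covering bound, so such a subspace exists.

Assign to each $h\in\mathcal C$ an approximant $\tilde h$ in this subspace. Among the approximants, choose a basis $\tilde\varphi_l$ of their span whose determinant is at least half the supremum in absolute value. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, each $\tilde h$ has coefficients of size at most $2$ in this basis. Passing back to the original functions costs at most $(2m+1)m\xi$. Padding with zero functions proves (1).

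For (2), put $\varrho(s)^2=\varphi(s)^\top(\Gamma+\lambda I)^{-1}\varphi(s)$. Then $\omega(\varrho^2)\le m$ and $\mathbb E_x\kappa(s,x)^2\le\varrho(s)^2$, which gives the first claim. Next write $h(\cdot,a)=v^\top\varphi+e$ with $\|v\|_2\le2\sqrt m$ and $\|e\|_\infty\le\xi'$. Then
$$h(s,a)-\mathbb E_x[\kappa(s,x)h(x,a)]=\lambda\,\varphi(s)^\top(\Gamma+\lambda I)^{-1}v+e(s)-\mathbb E_x[\kappa(s,x)e(x)].$$
Its absolute value is at most $\varrho(s)(2\sqrt{m\lambda}+\xi')+\xi'$, uniformly in $h$. Take the $L^2(\omega)$ norm. ∎

**Proof of Lemma 4.** At an update, the true correlation $\mathbb E[(y-b)wh]$ is at least $3\zeta/16$. Clipping cannot increase the squared error. So $\mathbb E(y-b)^2$ decreases by at least
$$2\cdot\frac\zeta8\cdot\frac{3\zeta}{16}-\frac{\zeta^2}{64}=\frac{\zeta^2}{32}.$$
It starts at most $1$, which bounds the number of updates.

In the last pass, every sampled anchor has
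$$\mathrm{viol}(x)\le\frac\zeta4+\frac\zeta{16}+\frac{2\zeta}{16}<\frac\zeta2.$$
If $\nu(\mathrm{viol}>\zeta/2)$ exceeds $\zeta/4$ at the start of a pass, that pass misses all such anchors with probability at most $e^{-\sqrt L}$. We count this among the excluded failures. Since $\mathrm{viol}\le2$, the output satisfies $\nu(\mathrm{viol})\le\zeta/2+2\cdot\zeta/4=\zeta$.

To evaluate $b(s,s')$, compute the successive iterates at $(s,s')$ and at $(s,x)$ for each anchor $x$ used in an update. The work is quadratic in the number of updates. ∎

**Proof of Lemma 5.** The tests with $j=0$ do not involve the anchor. Lemma 4 therefore gives $|\nu((W-q)f)|\le\zeta$ for all $f\in\mathcal F$, and $|\nu((W-q)q)|\le\zeta$. Now use $|W-q|\le2$ in the identity
$$\nu((W-q)^2)=\nu((W-q)W')-\nu((W-q)q)+\nu((W-q)(W-W')).\qquad∎$$

**Proof of Lemma 6.** Put $W_j=G^{\pi^{[j]}}r$. By Lemma 2, $G^{\pi^{[j]}}r'(\cdot,a)$ is within $\lesssim L^{14}\zeta$ of $K\,\mathrm{co}(\mathcal F)$ for some $K\lesssim L^{14}$. The function $G^{\pi^{[j]}}r''(\cdot,a)$ is nonnegative. Its $\nu$-mean is the mean of $r''$ under a probe, so it is at most $L^{-4}$. Lemma 5 now gives
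$$\nu\big(|q_j(\cdot,a)-W_j(\cdot,a)|\big)\lesssim L^{-2}.$$

Let $V_j(s)=(1-\gamma)\,\mathbb E_{\pi^{[j]}}[\sum_i\gamma^ir(s_i)\,|\,s_0=s]$, and define
$$X_t=(1-\gamma)\sum_{i<t}\gamma^id_i^{\bar\pi}(r)+\gamma^td_t^{\bar\pi}(V_{n-t}).$$
Then $X_0=\eta_{\hat\pi}(r)$ and $X_n\ge\eta_{\bar\pi}(r)-\gamma^n$. Let $j=n-t-1$, and let $\chi_j$ be the rule that maximizes $q_j$. We have
$$X_{t+1}-X_t=\gamma^{t+1}d_t^{\bar\pi}\big(W_j(\cdot,\bar\pi_t)-W_j(\cdot,\chi_j)\big)\le2H\sum_a\eta_{\bar\pi}\big(|q_j(\cdot,a)-W_j(\cdot,a)|\big).$$
Since $\bar\pi$ is dominated, this is $\lesssim1/L$. Sum over $t<n$. ∎

## Appendix B: Proof of Corollary 1

The functions bounded by $1$ in a $d_0$-dimensional space are covered by $(3/\zeta)^{d_0}$ balls of radius $\zeta$. So Assumption 1(2) holds with $D=O(d_0\log Z)$. This is at most $Z$ once $Z$ exceeds a constant multiple of $d_0^2$. It remains to implement the oracle.

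In case 1, let $\mathcal F$ consist of the $N$ features and the constant $1$. Enlarge $D$ and $Z$ to be at least $\log_2(N+1)$. Least squares is then a search over $2(N+1)^3$ signed products.

In case 2, let $\phi$ be the feature map of the kernel, and let $\mathcal F$ consist of the unit ball and the constant $1$. Put
$$\Psi(s,s')=\phi(s)\otimes\phi(s')\otimes\phi(s'),\qquad v=\mathbb E[z\Psi].$$
Every product of three functions from the unit ball has correlation at most $\|v\|$ with $z$.

Since $\|z\Psi\|\le1$, the empirical mean $\hat v$ of $O(\xi^{-2}\log(2/\delta'))$ samples satisfies $\|\hat v-v\|\le\xi/4$ with high probability. This follows from the variance bound and McDiarmid's inequality. The function $h=\langle\hat v,\Psi\rangle/\|\hat v\|$, taken to be $0$ if $\hat v=0$, is bounded by $1$ and computable from kernel evaluations. It satisfies $\mathbb E[zh]\ge\|v\|-\xi/2$.

Repeat this construction with each subset of the three factors replaced by $1$. Keep the best of the eight outputs, judged on a fresh sample to within $\xi/4$.

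Finally, we verify the bounds quoted for low-rank MDPs. If $P$ has rank $d_1$, every $Q_\pi$ lies in the span of $g$ and the columns of $P$, so $d_0\le d_1+1$. Choose $d_1$ rows of $P$ of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$, and is therefore pointwise at most their sum. Hence $\mu$ is at most $\rho$ plus that sum, and $C\le d_1+1$. ∎
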